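# General Lotto Games with Scouts and Decoys: Any Number of Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the General Lotto game with Scouts on any number of fields, with arbitrary worths and detection probabilities, while allowing Red to enlarge the scouts' reports with decoys. Budgets hold in expectation, Blue's budget must hold against every strategy of Red, and each report is used only on its own field. We express the value and optimal strategies explicitly in terms of a finite-dimensional saddle point. For equal detection probabilities the value has a closed form. One field without decoys gives the main theorem of Brethouwer, van Ginkel and Lindelauf. We also characterise the exact value of their multistage game, for which in general only bounds were known, and show that it is NP-hard to compute but can be approximated efficiently. Finally, we study how Blue should distribute his scouts and what he gains by sharing their reports.

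**Keywords:** General Lotto, Colonel Blotto, asymmetric information, deception

## 1 Introduction

In the Colonel Blotto game of Borel (1921), two players divide their resources over several fields, and each field goes to the larger force. Equilibria are hard to construct, even for fields of equal worth (Roberson, 2006). The General Lotto game (Hart, 2008) is more tractable, because its budgets only have to hold on average.

Brethouwer, van Ginkel and Lindelauf (2024), from here on BGL, added reconnaissance to this game. With probability $u$, Blue sees Red's force before he commits his own. Their main theorem solves this game when there is one field and every report is true. For several fields they give bounds in a two-stage model. They list false signals and the distribution of scouts over fields as future work.

This paper addresses two questions. What are the value and the optimal strategies when there are several fields and the scouts can be deceived? And how should Blue organise his scouts?

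The difficulty lies in Blue's budget. What he spends depends on what he sees, so he must stay within budget even against strategies that Red has no intention of playing. With several unequally observed fields, the Red strategy that is hardest to beat need not be the one that is most expensive to answer. The solution has to account for both.

### Relevant literature

Without scouts, the game on several fields is solved by Lagrange multipliers (Kovenock and Roberson, 2021). Our prices are multipliers of this kind.

Apart from BGL, the closest work is by Díaz-García, Paarporn and Marden (2024). They solve a single-field game in which a sensor tells whether the opponent's force exceeds a threshold, and they impose the budget separately after each signal. Neither their model nor ours contains the other. Fuchs and Khargonekar (2012) study a sequential Blotto game with sensors, and Chandan et al. (2022) study publicly visible pre-allocations. Pan et al. (2026) treat decoy assets in a Bayesian allocation game by linear programming. We know of no earlier solution of the game with scouts on unequally observed fields or with decoys. Techniques from other areas are credited where they are used.

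### Main contributions and results

Our main result, Theorem 2, removes both the single-field and the truthful-report restriction from the theorem of BGL. It gives the value and optimal strategies for all budgets, worths and detection probabilities, provided that decoys can only enlarge a report and that reports are used locally. If all fields have the same positive detection probability, scouts are worthless exactly when $R+D\ge 2\max(R,B)$. Here $B$ and $R$ are the resource budgets and $D$ is the decoy budget.

Theorem 3 determines the value of the multistage game of BGL, which has no decoys. Theorem 4 lets Blue choose his budget and detection probabilities in secret from a compact convex set. Theorem 5 concerns shared reports, with independent detections and no decoys. It gives bounds that meet as the fields become small, if the detection probabilities stay away from zero.

### Overview of the paper

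Section 2 defines the game and Section 3 solves it. Section 4 treats the multistage version. Section 5 deals with distributing scouts and sharing reports. Sections 6 and 7 contain an interpretation and a discussion.

## 2 Model, notation and assumptions

Blue and Red have budgets $B,R>0$, and Blue wins ties. We write $\rho=B/R$ and $x_+=\max(x,0)$.

### 2.1 General Lotto with Scouts

In $GL\text{-}S(B,R,u)$, Red allocates a random amount $X\ge0$ with $\mathbb EX\le R$ to one field. With probability $u$ Blue observes $X$, and he either matches it (calls) or allocates nothing (folds). Otherwise he allocates without information. His expected spending must be at most $B$ against every strategy of Red.

**Theorem 1** (BGL, Theorem 2). *Blue's winning probability under optimal play in $GL\text{-}S$ is*

$$
\phi(\rho,u)=\begin{cases}\rho,&\rho\le u,\\[2pt] \frac{u+\rho}{2},&u\le\rho\le1,\\[2pt] 1-\frac{(1-u)^2}{2(\rho-u)},&\rho\ge1.\end{cases}
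$$

Here and in Corollary 1, a fraction with numerator $(1-u)^2=0$ is read as $0$.

### 2.2 General Lotto with Scouts and Decoys

The game $GL\text{-}SD$ has $n\ge1$ fields. Field $i$ has worth $w_i>0$, where $\sum_iw_i=1$, and detection probability $u_i\in[0,1]$. Red has an additional budget $D\ge0$ for decoys, which look like resources but do not fight.

A strategy for Red consists of random variables $0\le X_i\le S_i$, the real and the apparent size of her force on field $i$, such that

$$
\sum_i\mathbb EX_i\le R,\qquad \sum_i\mathbb E(S_i-X_i)\le D .
$$

With probability $u_i$, independently of the players' choices, Blue receives the report $S_i$.

A strategy for Blue specifies, for each field, a random allocation $Y_i(y)\ge0$ after report $y$ and a random allocation $Z_i\ge0$ when there is no report. The law of $Y_i(y)$ is measurable in $y$, and the players randomise independently. As in $GL\text{-}S$, we require

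$$
\sum_i\big[u_i\,\mathbb EY_i(S_i)+(1-u_i)\,\mathbb EZ_i\big]\le B\quad\text{for every strategy of Red.}\tag{1}
$$

Blue maximises, and Red minimises,

$$
P=\sum_iw_i\big[u_i\,\mathbb P(Y_i(S_i)\ge X_i)+(1-u_i)\,\mathbb P(Z_i\ge X_i)\big].
$$

If $D=0$, any response to a report is dominated by a mixture of calling and folding. So $n=1$, $D=0$ is the game $GL\text{-}S$.

## 3 General Lotto with Scouts and Decoys: Multiple Fields

We first define an auxiliary game with finitely many variables. We then turn its saddle point into a strategy for each player. The two are combined in Theorem 2.

### 3.1 An auxiliary game

Let $p_0=1-1/e$. For $p\in[0,p_0]$ put $\tau(p)=1$. For $p\in(p_0,1]$ let $\tau(p)$ be the unique $\tau\in[0,1)$ with $1-\tau e^{-\tau}=p$. With $\tau=\tau(p)$, define

$$
\kappa(p)=\tfrac12\big(1+(1-\tau)^2e^{-2\tau}\big).
$$

A *shape* is a pair $(T,\gamma)$ with $0\le\gamma\le T\le1$. To it we attach $p=\gamma/T$ (with $p=0$ if $T=0$), $\tau=\tau(p)$, and

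$$
s=Te^{-\tau},\qquad m=\tfrac12T^2,\qquad r=T^2\kappa(p)=m+\tfrac12(1-\tau)^2s^2 .
$$

Note that $\gamma\le T-\tau s$.

**Lemma 1.** *The function $r$ is continuous and convex in $(T,\gamma)$. Moreover,*

$$
m\le r\le\max(m,\gamma),\qquad \sqrt{2r}\ge T+e^{-1}(\gamma-p_0T)_+ .
$$

*Proof.* The function $\kappa$ is continuous and equals $1/2$ on $[0,p_0]$. On $(p_0,1)$, implicit differentiation gives

$$
\kappa'(p)=(2-\tau)e^{-\tau},\qquad \big(\sqrt{2\kappa}\big)'(p)=\frac{2-\tau}{\sqrt{e^{2\tau}+(1-\tau)^2}} .\tag{2}
$$

As $p$ increases, $\tau$ decreases, and both derivatives increase from the initial value $1/e$. Hence $\kappa$ and $\sqrt{2\kappa}$ are convex, and the last inequality of the lemma follows. The perspective $T\sqrt{2\kappa(\gamma/T)}$ is nonnegative and convex, so its square $2r$ is convex. Continuity at $T=0$ follows from $r\le T^2$.

For $p\le p_0$ we have $r=m$. On $[p_0,1]$ the inequality $\kappa(p)\le p$ holds at both endpoints, hence throughout. There $r\le T^2p\le\gamma$. ∎

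In the auxiliary game Red chooses a shape for each field. Blue chooses *prices* from the triangle

$$
\Pi=\{(b,c,k)\in[0,\infty)^3:\ cR+(b+k)(R+D)=B\}.
$$

The payoff is $\mathcal K=\sum_iw_iK_{u_i}(b,c,k;T_i,\gamma_i)$, where

$$
K_u(b,c,k;T,\gamma)=1-(1-u)T-(u-b)\gamma+cm+kr.\tag{3}
$$

We use the following minimax theorem (Fan, 1953). If a real function on the product of a compact convex set and a convex set is continuous and concave in the first variable and convex in the second, then $\max\inf=\inf\max$. Since $\mathcal K$ is continuous, affine in the prices and convex in the shapes, and both sets are compact, $\mathcal K$ has a saddle point.

### 3.2 A strategy for Red

Given a shape, let $U$ be uniform on $[0,T]$ with probability $T$, and $0$ otherwise. Put

$$
S^\circ=\begin{cases}s,&\text{if }\tau s<U\le s,\\ U,&\text{otherwise.}\end{cases}
$$

Then $U\le S^\circ$, $\mathbb EU=m$ and $\mathbb ES^\circ=r$. Red will send at least $U$ and display $S^\circ$. The next lemma bounds Blue's success by his spending against a different report $\tilde S$.

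**Lemma 2.** *There is a random variable $\tilde S\ge0$ with $\mathbb E\tilde S=\gamma$ such that, for all allocations $Y(\cdot)$ and $Z$ of Blue,*

$$
\mathbb P(Z\ge U)\le1-T+\mathbb EZ,\qquad \mathbb P(Y(S^\circ)\ge U)\le1-\gamma+\mathbb EY(\tilde S).
$$

*Proof.* The first inequality follows from $\mathbb P(U\le z)\le1-T+z$. The second is trivial if $T=0$, so let $T>0$.

The event $A=\{U>\tau s\}$ has probability $T-\tau s>0$. Let $\nu$ have an atom of mass $1-\tau$ at $s$ and density $1/x$ on $(s,T]$. Its total mass is $1-\tau+\ln(T/s)=1$, and its mean is $T-\tau s$. Put $\eta=\gamma/(T-\tau s)\le1$. Let $\tilde S$ have law $\nu$ with probability $\eta$, and be $0$ otherwise. Then $\mathbb E\tilde S=\gamma$.

Write $W=\{Y(S^\circ)\ge U\}$. We have $(\min(y,s)-\tau s)_+\le(1-\tau)y$ for $y\ge0$. Together with Markov's inequality, this gives

$$
\mathbb P(W\cap A)=\mathbb E\big(\min(Y(s),s)-\tau s\big)_++\int_s^T\mathbb P(Y(x)\ge x)\,dx\le\int\mathbb EY(x)\,\nu(dx).
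$$

Therefore

$$
\mathbb P(W)\le1-\eta\,\mathbb P(A\setminus W)=1-\gamma+\eta\,\mathbb P(W\cap A)\le1-\gamma+\mathbb EY(\tilde S).\qquad∎
$$

For $\tau=1$, the law $\nu$ has density $1/x$ on $[T/e,T]$. The same law appears in the minimax-regret pricing problem of Bergemann and Schlag (2008).

### 3.3 A strategy for Blue

Fix $u\in[0,1]$ and $b,c,k\ge0$. Let $(T,\gamma)$ be a shape minimising (3), and call the minimum $\Psi$. Define

$$
\delta=u-b,\qquad \hat u=\min(u,\,b+2kT),\qquad a=s\min(ks,\delta_+),
$$

$$
g(y)=\min\Big(\hat u,\ b+\frac ay\Big)\ \ (y>0),\qquad g(0)=\hat u,
$$

$$
h(x)=\begin{cases}c+k,&0<x<\tau s,\\ c,&\tau s<x<s,\\ c+k-a/x^2,&s<x<T.\end{cases}
$$

Blue plays as follows.

- If a report arrives, he heeds it with probability $\hat u/u$.
- If he heeds a report $y$, he allocates $y$ with probability $g(y)/\hat u$, and $0$ otherwise.
- If he has no report or does not heed it, he allocates $Z^\circ$. This variable has density $h/(1-\hat u)$ on $(0,T)$ and its remaining mass at $0$.

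A rule for an event of probability zero is omitted.

**Lemma 3.** *This strategy is well defined. If Red's force has real size $x$ and apparent size $y\ge x$, then*

$$
\mathbb P(\text{Blue wins})\ge\Psi+c(m-x)+k(r-y),\qquad \mathbb E(\text{Blue's allocation})\le cm+kr+by.\tag{4}
$$

*Proof.* Suppose $T=0$. Comparison with the shapes $(\epsilon,0)$ and $(\epsilon,\epsilon)$ for small $\epsilon$ shows that $u=1\le b$. Then $\Psi=1$, Blue matches every report, and (4) holds. From now on let $T>0$.

**Step 1: optimality in $T$.** In the variables $(T,p)$,

$$
K_u=1-(1-u+\delta p)T+\big(\tfrac c2+k\kappa(p)\big)T^2 .
$$

Put $\alpha=1+\partial K_u/\partial T=u-\delta p+(c+2k\kappa(p))T$. Minimality gives $\alpha\le1$, with equality if $T<1$. Hence

$$
\Psi+cm+kr=1+T(\alpha-1)=\alpha.\tag{5}
$$

**Step 2: optimality in $p$.** The number $p$ minimises $kT\kappa(p)-\delta p$ on $[0,1]$. By (2) there are two cases.

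*Case 1: $\tau=1$.* Since $\kappa$ is constant on $[0,p_0]$, we have $\delta p=p_0\delta_+$. If $\delta>0$, then $p=p_0$, and the right derivative at $p_0$ gives $\delta\le kT/e=ks$. So for either sign of $\delta$ we have $\hat u=u$ and $a=s\delta_+$.

*Case 2: $\tau<1$.* Here $\delta=(2-\tau)ks$ if $\tau>0$, and $\delta\ge2ks$ if $\tau=0$. So $\hat u=b+(2-\tau)ks$ and $a=ks^2$.

Write $b'=\min(u,b)$. In both cases

$$
\hat u+k\tau s=b'+ks+\frac as,\qquad \alpha=b'+(c+k)T+\frac aT.\tag{6}
$$

In Case 1 this follows from $u=b'+\delta_+$ and $\kappa=1/2$. In Case 2 both sides of the first identity equal $b+2ks$. For the second, use $p=1-\tau e^{-\tau}$ and $\delta\tau=\tau(2-\tau)ks$ to get

$$
\alpha=b+(c+k)T+kse^{-\tau}\big[\tau(2-\tau)+(1-\tau)^2\big]=b+(c+k)T+\frac{ks^2}{T}.
$$

**Step 3: the winning probability.** Define

$$
\ell(x)=\begin{cases}\hat u+k\min(x,\tau s),&0\le x\le s,\\ b'+kx+a/x,&x\ge s.\end{cases}
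$$

By (6), $\ell$ is continuous and $\ell(T)+cT=\alpha$. Since $a\le ks^2$, its slope lies in $[0,k]$. On $(0,T)$ we have $h=c+\ell'\ge0$ almost everywhere, and $\int_0^Th=\alpha-\hat u\le1-\hat u$. Thus $Z^\circ$ is well defined, and

$$
(1-\hat u)\,\mathbb P(Z^\circ\ge x)\ge\alpha-cx-\ell(x)\qquad(x\ge0).\tag{7}
$$

For $x\ge T$ this holds because the right side is nonpositive.

Next we show that $\ell(y)\le g(y)+ky$. The slope bound gives $\ell(y)\le\hat u+ky$. It remains to check $\ell(y)\le b+ky+a/y$, which is clear for $y\ge s$. For $0<y<s$, in Case 1 it follows from $u\le b+\delta_+\le b+a/y$. In Case 2 it follows from $\ell(y)\le b+2ks\le b+ky+ks^2/y$.

Blue heeds and matches the report with overall probability $g(y)$, and then he wins. For $x\le y$ we have $g(y)\ge\ell(y)-ky\ge\ell(x)-ky$. Adding (7), his winning probability is at least $\alpha-cx-ky$. By (5) this is the first part of (4).

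**Step 4: the cost.** We have $yg(y)\le by+a$ and

$$
a+\int_0^Txh(x)\,dx=cm+\tfrac k2\big(T^2-s^2+\tau^2s^2\big)+(1-\tau)a=cm+kr .
$$

The last equality uses $(1-\tau)a=(1-\tau)ks^2$, which holds in both cases. This gives the second part of (4). ∎

### 3.4 Solution of $GL\text{-}SD$

Take a saddle point $(b,c,k)$, $(T_i,\gamma_i)_{i\le n}$ of $\mathcal K$. Bars denote weighted sums, so that $\bar m=\sum_iw_im_i$, and likewise $\bar r$ and $\bar\gamma$. Put

$$
\lambda=\max\Big\{\frac{\bar m}{R},\ \frac{\bar r}{R+D},\ \frac{\bar\gamma}{R+D}\Big\}.
$$

Choose $\theta\in[0,1]$ with $\bar m+\theta(\bar r-\bar m)=\min(\bar r,\lambda R)$. This is possible because $\bar m\le\min(\bar r,\lambda R)$.

**Theorem 2.** *For all $n$, $w_i$, $u_i$, $B,R>0$ and $D\ge0$, the game $GL\text{-}SD$ has the value*

$$
\boxed{\,V=\max_{(b,c,k)\in\Pi}\ \sum_{i=1}^nw_i\min_{0\le\gamma\le T\le1}\Big[1-(1-u_i)T-(u_i-b)\gamma+T^2\Big(\frac c2+k\,\kappa\big(\tfrac\gamma T\big)\Big)\Big].\,}
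$$

*If $\lambda>0$, measure resources on field $i$ in units of $w_i/\lambda$. In these units the following strategies are optimal.*

- *Red draws $U_i,S_i^\circ$ as in Section 3.2 with shape $(T_i,\gamma_i)$. She plays $S_i=S_i^\circ$ and $X_i=U_i+\theta(S_i^\circ-U_i)$.*
- *Blue plays the strategy of Section 3.3 with parameters $u_i,b,c,k,T_i,\gamma_i$.*

*If $\lambda=0$, then $V=1$ and Blue matches every report.*

*Proof.* The displayed number $V$ is the value of the auxiliary game, and each $(T_i,\gamma_i)$ minimises $K_{u_i}$. If $\lambda=0$, all $T_i$ vanish and $V=1$. As in Lemma 3, $u_i=1\le b$ for all $i$. Thus $B\ge R+D$, and Blue can afford to match every report.

Now let $\lambda>0$. Maximising a linear function over the triangle $\Pi$ gives

$$
\max_{(b^*,c^*,k^*)\in\Pi}\big(b^*\bar\gamma+c^*\bar m+k^*\bar r\big)=\lambda B.\tag{8}
$$

**Claim 1: Red's strategy is feasible and concedes at most $V$.**

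She spends $\min(\bar r/\lambda,R)\le R$ on resources and $(\bar r/\lambda-R)_+\le D$ on decoys.

Consider the reports $\tilde S_i$ of Lemma 2, in the same units. Their total mean is $\bar\gamma/\lambda\le R+D$. Making a fraction $R/(R+D)$ of each real therefore gives a feasible strategy of Red. By (1), any strategy of Blue spends at most $B$ against it.

Since $X_i\ge U_i$, Lemma 2 bounds Blue's winning probability on field $i$ by

$$
1-(1-u_i)T_i-u_i\gamma_i+\frac{\lambda}{w_i}C_i,
$$

where $C_i$ is his expected spending on that field against $\tilde S_i$, in the original units. Hence

$$
P\le\sum_iw_i\big[1-(1-u_i)T_i-u_i\gamma_i\big]+\lambda B=\max_\Pi\mathcal K=V,
$$

where we used (8) and the saddle property.

**Claim 2: Blue's strategy is feasible and secures at least $V$.**

The saddle prices attain the maximum in (8), so

$$
b\bar\gamma+c\bar m+k\bar r=\lambda b(R+D)+\lambda cR+\lambda k(R+D).
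$$

Each term on the left is at most the corresponding term on the right. Equality thus holds term by term, and

$$
c\bar m+k\bar r=\lambda\big(cR+k(R+D)\big).
$$

Let $(X_i,S_i)$ be any strategy of Red, in the original units. By Lemma 3, Blue's expected spending is at most

$$
\frac{c\bar m+k\bar r}{\lambda}+b\sum_i\mathbb ES_i\le cR+(k+b)(R+D)=B .
$$

By the same lemma,

$$
P\ge V+c\bar m+k\bar r-\lambda\sum_i\big(c\,\mathbb EX_i+k\,\mathbb ES_i\big)\ge V .\qquad∎
$$

If $D=0$, we may take $c=0$, because $r\ge m$. The outer maximisation is then over the single variable $b\in[0,\rho]$.

### 3.5 Closed forms

**Corollary 1** (Equal detection probabilities). *Let $u_i=u$ for all $i$, and put $\sigma=1+D/R$. If $\sigma\le2$, then*

$$
V=\begin{cases}\rho/\sigma,&\rho\le\sigma u,\\[2pt] u+\frac{\rho-\sigma u}{2},&\sigma u\le\rho\le1+(\sigma-1)u,\\[2pt] 1-\frac{(1-u)^2}{2(\rho-\sigma u)},&\rho\ge1+(\sigma-1)u.\end{cases}
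$$

*If $\sigma\ge2$, then*

$$
V=\begin{cases}\phi(\rho,0),&\rho\le\sigma/2,\\[2pt] 1-\frac{2(\sigma-\rho)}{\sigma^2},&\sigma/2\le\rho\le\sigma(1+u)/2,\\[2pt] 1-\frac{(1-u)^2}{2(\rho-\sigma u)},&\rho\ge\sigma(1+u)/2.\end{cases}
$$

*For $u>0$, the value equals the value $\phi(\rho,0)$ without scouts if and only if $R+D\ge2\max(R,B)$.*

*Proof.* The formula in Theorem 2 is now the same as for $n=1$. Since $r\le\max(m,\gamma)$, the maximum over $\Pi$ against any shape is attained with $k=0$. By the minimax theorem we may impose $k=0$ and $c=\rho-\sigma b$. Minimising over $\gamma$ leaves

$$
V=\max_{0\le b\le\rho/\sigma}\ \min_{0\le T\le1}\Big[1-(1-\min(u,b))T+\tfrac12(\rho-\sigma b)T^2\Big].
$$

Taking $b>u$ does not help. For $b<\min(u,\rho/\sigma)$, the inner minimum is concave in $b$. It is attained at $T=\min\{1,(1-b)/(\rho-\sigma b)\}$ and has derivative $T(1-\sigma T/2)$.

If $\sigma\le2$, the derivative is nonnegative, so $b=\min(u,\rho/\sigma)$ is optimal. If $\sigma>2$, it has the sign of $2\rho/\sigma-1-b$, so $b=\min\{u,(2\rho/\sigma-1)_+\}$ is optimal. Substitution gives the formulas, which agree at $\sigma=2$.

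Finally, $b=0$ yields $\phi(\rho,0)$. For $u>0$ it is optimal exactly when the derivative at $0$ is nonpositive, that is, when $\sigma\min(1,1/\rho)\ge2$. ∎

**Remark 1** (Comparison with known results). For $\sigma=1$, Corollary 1 is Theorem 1. The strategies of BGL are recovered too. For $\rho\le u$, take prices $(\rho,0,0)$ and shape $(1,1)$. For $\rho>u$, take prices $(u,\rho-u,0)$, $T=\min\{1,(1-u)/(\rho-u)\}$ and $\gamma=T^2/2$. Setting $u=0$ gives the value found by Hart (2008).

**Corollary 2** (Unequal detection probabilities). *Let $D=0$ and $u_{\max}=\max_iu_i$, and suppose that $eu_{\max}\le\rho\le1-u_{\max}/e$. Choose $b$ among the $u_i$ such that*

$$
\sum_{i:\,u_i>b}w_i\le\frac{e}{2(e-1)}\le\sum_{i:\,u_i\ge b}w_i .
$$

*Then*

$$
V=\frac{\rho-b}{2}+\sum_iw_i\Big[\min(u_i,b)+\frac{(u_i-b)_+}{e}\Big].
$$

*Proof.* Take $c=0$ and $k=\rho-b$. On each field, $\delta=u_i-b$ satisfies $\delta_+\le k/e$. Lemma 1 and the inequality $r\ge\sqrt{2r}-\frac12$ give

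$$
K_{u_i}\ge1-\tfrac k2-T\big(1-\min(u_i,b)-\delta_+/e-k\big)\ge\min(u_i,b)+\delta_+/e+\tfrac k2 .
$$

The second step holds because the coefficient in brackets is at least $1-\rho-u_{\max}/e\ge0$.

Equality holds for $T_i=1$, with $\gamma_i=p_0$ if $u_i>b$, with $\gamma_i=0$ if $u_i<b$, and with any $\gamma_i\in[0,p_0]$ if $u_i=b$. By the choice of $b$ we can arrange $\bar\gamma=1/2$. Then $\bar\gamma=\bar m=\bar r$, so $\mathcal K$ is constant on $\Pi$ and we have a saddle point. ∎

## 4 General Lotto with Scouts: Multistage

### 4.1 The multistage game

In the game $GL\text{-}MS$ of BGL there are no decoys. The players simultaneously split their budgets as $B=\sum_iB_i$ and $R=\sum_iR_i$, and then play $GL\text{-}S(B_i,R_i,u_i)$ on each field.

Put $\psi_i(y)=\phi(1/y,u_i)$ and $\psi_i(0)=1$. This function is continuous, positive and nonincreasing, and it tends to $0$ at infinity. Field $i$ pays $w_i\psi_i(R_i/B_i)$ if $B_i>0$, and $0$ if $B_i=0<R_i$. If $B_i=R_i=0$, any fixed payoff in $[0,w_i]$ may be used. We call the total payoff $H$.

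Let $\psi_i^\dagger$ be the lower convex envelope of $\psi_i$. BGL bound the value between

$$
\underline V=\sum_iw_i\psi_i^\dagger(R/B)\qquad\text{and}\qquad\overline V=\sum_iw_i\phi(\rho,u_i).
$$

Define $f(y)=\sum_iw_i\psi_i(y_i)$ on $[0,\infty)^n$, let $y^\circ=(R/B,\dots,R/B)$, and put

$$
Q=\inf\big\{q:\ y^\circ\in\operatorname{conv}\{y:f(y)\le q\}\big\}.
$$

Thus $\overline V$ is the value of $f$ at $y^\circ$, and $\underline V$ is the value of its convex envelope. The number $Q$ is the value of its quasiconvex envelope, the construction behind surrogate duality (Greenberg and Pierskalla, 1970).

We will use the inequalities

$$
\phi(\rho,0)\le\phi(\rho,u)\le\phi(\rho,0)+u/2.\tag{9}
$$

They are immediate for $\rho\le1$. For $\rho\ge1$ the difference $\phi(\rho,u)-\phi(\rho,0)$ is nonincreasing and tends to $0$. Since $y\mapsto\phi(1/y,0)$ is convex, (9) gives $\psi_i^\dagger>0$, $\psi_i^\dagger(0)=1$ and $\psi_i-\psi_i^\dagger\le u_i/2$. Jensen's inequality gives $0<\underline V\le Q\le\overline V$.

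### 4.2 Lower bound on the game value

**Lemma 4.** *There is a probability vector $\pi$ such that $\pi\cdot y\le R/B$ implies $f(y)\ge Q$. The split $B_i=\pi_iB$ secures $Q$.*

*Proof.* The set $C=\operatorname{conv}\{f<Q\}$ is nonempty, is closed under increasing coordinates, and does not contain $y^\circ$. Separation gives a probability vector $\pi$ with $\pi\cdot y\ge R/B$ on $C$. If $f(y)<Q$, then $f((1-\epsilon)y)<Q$ for small $\epsilon>0$, so $\pi\cdot y>R/B$. This proves the first statement.

Given a split of Red, take $y_i=R_i/B_i$ where $\pi_i>0$, and let the other coordinates tend to infinity. Then $\pi\cdot y\le R/B$ throughout, so $H\ge\lim f(y)\ge Q$. ∎

### 4.3 Upper bound on the game value

**Lemma 5.** *For every $q>Q$, Red has a finitely supported mixed strategy that concedes at most $q$.*

*Proof.* Fix a split of Blue and $q'\in(Q,q)$. The point $y^\circ$ is a convex combination of points with $f\le q'$. One of them, say $y$, satisfies $\sum_iB_iy_i\le R$. For $0<\epsilon<1$, Red can choose a strictly positive split with $R_i\ge(1-\epsilon)B_iy_i$. Then $H\le f((1-\epsilon)y)$. So the infimum of $H$ over strictly positive splits of Red is at most $q'$.

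Against such a split, $H$ is continuous and concave in Blue's split, because $\phi(\cdot,u)$ is. The minimax theorem, applied to Blue's simplex and the finite mixtures of strictly positive splits, completes the proof. ∎

### 4.4 Value of the multistage game

**Theorem 3.**

1. *The game $GL\text{-}MS$ has value $Q$ in mixed strategies, and Blue has an optimal pure strategy.*
2. *We have $\underline V\le Q\le\underline V+\frac12\max_iw_iu_i$.*
3. *For rational data, $Q$ can be computed with additive error $\epsilon$ in time polynomial in the input size and $1/\epsilon$.*
4. *Deciding whether $Q=\underline V$ is NP-hard, even if $B=R$ and all $u_i=1$.*

*Proof.* Part 1 follows from Lemmas 4 and 5.

For part 2 we use a vertex argument of Shapley–Folkman type (Aubin and Ekeland, 1976). The number $R/B$ lies in a compact interval $I_i$, possibly a point, on which $\psi_i^\dagger$ is affine and at whose endpoints $\psi_i^\dagger=\psi_i$. The interval is bounded because a positive function that tends to $0$ is not affine on a half-line.

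With $\pi$ from Lemma 4, minimise the affine function $\sum_iw_i\psi_i^\dagger(y_i)$ over $\{y\in\prod_iI_i:\pi\cdot y\le R/B\}$. This polytope contains $y^\circ$, so the minimum is at most $\underline V$. At a minimising vertex $y$, at most one coordinate is not an endpoint of its interval. Hence $Q\le f(y)\le\underline V+\frac12\max_iw_iu_i$.

For part 3, let $N=\lceil n/\epsilon\rceil$. For $1\le j\le N$, let $y_{ij}$ be the least $y\ge0$ with $w_i\psi_i(y)\le j/N$. These numbers are rational and easy to compute, since $\psi_i$ is piecewise fractional-linear. Let $z^*$ be the least integer $z$ for which some convex combination of the vectors

$$
(y_{1j_1},\dots,y_{nj_n}),\qquad j_1+\dots+j_n\le z,
$$

is coordinatewise at most $y^\circ$.

Monotonicity of $f$ gives $Q\le z^*/N$. Conversely, if $f(y)\le q$, then $j_i=\lceil Nw_i\psi_i(y_i)\rceil$ satisfies $y_{ij_i}\le y_i$ and $\sum_ij_i\le Nq+n$. Thus $z^*/N\le Q+\epsilon$.

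The vectors above correspond to paths in the layered network with nodes $(i,j_1+\dots+j_i)$. Their convex combinations are linear images of unit flows, as in Behnezhad et al. (2017). Each $z\le nN$ can therefore be tested by a linear program of polynomial size.

For part 4 we reduce from Partition (Karp, 1972). Given positive integers $a_1,\dots,a_n$, put $w_i=a_i/\sum_ja_j$, and write $w(I)=\sum_{i\in I}w_i$. With $B=R$ and $u_i=1$ we have $\psi_i(y)=\min(1,1/y)$ and $\underline V=3/4$.

Suppose $w(I)=1/2$ for some $I$. The vectors $2\cdot\mathbf 1_I$ and $2\cdot\mathbf 1_{I^c}$ both have $f=3/4$, and their average is $y^\circ$. So $Q=3/4$.

Conversely, any convex representation of $y^\circ$ contains a point $y$ with $w\cdot y\le1$. For $I=\{i:y_i>1\}$, the Cauchy–Schwarz inequality gives

$$
f(y)=1-w(I)+\sum_{i\in I}\frac{w_i}{y_i}\ge1-w(I)+w(I)^2=\tfrac34+\big(w(I)-\tfrac12\big)^2 .
$$

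If no set has worth $1/2$, then $Q\ge\frac34+\big(2\sum_ja_j\big)^{-2}$. ∎

## 5 Organising the scouts

We return to the one-stage game of Section 2.2.

### 5.1 Optimising information versus strength

Suppose Blue secretly chooses $(B,u_1,\dots,u_n)$ from a nonempty compact convex set $\mathcal C\subset[0,\infty)\times[0,1]^n$, together with a strategy satisfying (1) for that choice. This covers a joint budget for resources and scouts, with continuous convex scouting costs that may differ between fields. The proof of Theorem 2 also applies when $B=0$.

**Theorem 4.** *This game has value $\max_{\mathcal C}V$, and both players have optimal strategies of the form given in Theorem 2.*

*Proof.* The tuples $(B,u,b,c,k)$ with $(B,u)\in\mathcal C$ and $(b,c,k)\in\Pi$ form a compact convex set, on which $\mathcal K$ is affine. So this enlarged auxiliary game has a saddle point, with value $\max_{\mathcal C}V$. Blue secures this value by Theorem 2.

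Red's strategy is built from her shapes and from $R,D,w$ alone. By the estimate in Claim 1, against any choice $(B,u)$ it concedes at most $\max_\Pi\mathcal K$. This is at most the saddle value. If $\lambda=0$, the saddle value is $1$ and any strategy of Red will do. ∎

Suppose Blue has $d$ scouts, each of which reveals one field, and he assigns them at random. The possible detection probabilities are then the vectors $u\in[0,1]^n$ with $\sum_iu_i\le d$.

**Corollary 3.** *Let $D=0$ and $0<d/n<\rho\le1$. Scouting every field with probability $d/n$ is optimal if and only if*

$$
\frac1{2n}\le w_i\le\frac e{2n}\quad\text{for all }i.
$$

*In that case the value is $(\rho+d/n)/2$.*

*Proof.* Consider the point $u_i=b=d/n$, $c=0$, $k=\rho-b$. Since $0<k\le1-b$, Red's best replies are exactly the shapes with $T_i=1$ and $\gamma_i\le p_0$. They give $(\rho+d/n)/2$, which by Corollary 1 is the value under even scouting. Even scouting is therefore optimal if and only if this point is a best reply to some such shapes.

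Against these shapes,

$$
\mathcal K=\sum_iw_i(1-\gamma_i)u_i+b\bar\gamma+\tfrac12(\rho-b).
$$

As $0<b<\rho$ and $0<d/n<1$, our point maximises this expression exactly when $\bar\gamma=1/2$ and $w_i(1-\gamma_i)$ does not depend on $i$. Equivalently, $w_i(1-\gamma_i)=1/(2n)$ for all $i$. This can be solved with $1-\gamma_i\in[1/e,1]$ exactly under the stated condition. ∎

### 5.2 Sharing reports between fields

Now let Blue base every allocation on the set $J$ of revealed fields and on all their reports. His expected spending must still be at most $B$ against every strategy of Red.

**Theorem 5.** *Let $D=0$, let all $u_i>0$, and let the fields be revealed independently. With shared reports, Red can hold Blue to $\overline V$, and Blue can secure*

$$
\overline V-\max_i\frac{w_i(1-u_i)}{u_i}.
$$

*Proof.* Put $k_i=(\rho-u_i)_+$ and $T_i=\min\{1,(1-u_i)/k_i\}$, with $T_i=1$ if $k_i=0$. Then

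$$
\phi(\rho,u_i)=\min(u_i,\rho)+k_iT_i-\tfrac12k_iT_i^2.\tag{10}
$$

**Red's strategy.** If all $T_i=0$, then $\overline V=1$ and there is nothing to prove. Otherwise draw independent variables $\xi_i$. Take $\xi_i=1$ if $k_i=0$. If $k_i>0$, take $\xi_i$ uniform on $[0,T_i]$ with probability $T_i$, and $0$ otherwise. Red allocates $w_i\xi_i/\lambda$, where $\lambda=\sum_iw_i\mathbb E\xi_i/R$.

Measure field $i$ in units of $w_i/\lambda$. If it is revealed, Blue's winning probability minus his expected spending there is at most $1-\mathbb E\xi_i$, since $\xi_i\le1$. If it is hidden, his allocation is independent of $\xi_i$, and this difference is at most $1-T_i$. Therefore

$$
P\le\sum_iw_i\big[u_i(1-\mathbb E\xi_i)+(1-u_i)(1-T_i)+\rho\,\mathbb E\xi_i\big]=\overline V .
$$

**Blue's strategy.** On a revealed field he calls with probability $\min(1,\rho/u_i)$. Put $G=\sum_iw_ik_iT_i^2$. If $G=0$, these calls cost at most $B$ and secure $\overline V$ by (10).

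Otherwise, fix Red's allocation $x$ and form the estimator of Horvitz and Thompson (1952),

$$
M=\sum_{j\in J}\mu_j,\qquad\mu_j=\frac{k_jx_j}{Gu_j}.
$$

On a hidden field $i$, with probability $k_iT_i/(1-u_i)$, Blue allocates uniformly on $[0,2w_iT_iM]$. Otherwise he allocates $0$.

Let $M_i$ be $M$ without its $i$-th term. It is independent of the event $i\in J$, and $\mathbb EM_i\le G^{-1}\sum_jk_jx_j$. Blue's expected spending is thus at most

$$
\sum_j\big(\min(u_j,\rho)+k_j\big)x_j=\rho\sum_jx_j,
$$

so his strategy is feasible.

His payoff is at least $\sum_iw_i[\min(u_i,\rho)+k_iT_i]-\sum_iL_i$. Here the last sum runs over the fields with $k_iT_ix_i>0$, and

$$
L_i=w_ik_iT_i\,\mathbb E\min\Big(1,\frac{y_i}{2M_i}\Big),\qquad y_i=\frac{x_i}{w_iT_i}.
$$

Put $\epsilon_i=w_ik_iT_i/(Gu_i)$, so that $\epsilon_iy_i=\mu_i$. Checking the cases $y_i\le2M_i$ and $y_i\ge2M_i$ separately gives

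$$
\min\Big(1,\frac{y_i}{2M_i}\Big)\le\Big(\frac12+\epsilon_i\Big)\frac{y_i}{M_i+\mu_i}.
$$

By independence, $L_i\le(\frac12+\epsilon_i)\,G\,\mathbb E[\mathbf 1_{i\in J}\,\mu_i/M]$. The ratios inside these expectations sum to at most $1$. Hence $\sum_iL_i\le G/2+\max_iG\epsilon_i$. Now (10) and $k_iT_i\le1-u_i$ give the result. ∎

## 6 Interpretation

### Efficient strategies with scouts

On one field without decoys, BGL find that Blue calls as often as he can afford. This guideline fails on unequally observed fields. Take two fields of equal worth with $u_1=0$, $u_2=0.2$, $\rho=0.8$ and $D=0$.

If Blue always calls, he must reserve $0.2R$ in case Red sends everything to the second field. Against uniform allocations on $[0,R]$ he then obtains at most $0.4$. By Corollary 2 the value is $0.4+0.1/e\approx0.437$. The optimal strategy sometimes folds against a large force, although it also allocates blindly on the same field.

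### The value of decoys

When all fields are observed equally, Corollary 1 shows that a finite decoy budget removes Blue's informational advantage entirely. If Red is at least as strong as Blue, one decoy per unit of resources is enough, however good the scouts are.

### The two bounds of BGL

Both bounds are limiting values as the largest worth tends to zero. The multistage value approaches $\underline V$ by Theorem 3. With shared reports, the guarantees of both players approach $\overline V$ by Theorem 5, provided that detections are independent and their probabilities stay away from zero.

## 7 Discussion

### 7.1 Discussion of the model and results

We kept the budget convention of BGL, under which (1) must hold against every strategy of Red. Claim 1 of Theorem 2 relies on it, since Red's guarantee is certified by a strategy that she need not play.

For general parameters, the value in Theorem 2 is a finite-dimensional saddle value with an explicit payoff. Corollaries 1 and 2 reduce it to elementary formulas under their stated assumptions. For shared reports we have proved bounds only.

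### 7.2 Future work

Decoys make a force look larger. It would be natural to add camouflage, which makes it look smaller, or to let the detection probability depend on the size of the force. The exact value with shared reports on a fixed number of fields also remains open.
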